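\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{defn}{Definition}

\title{A short proof of the convergence rate of stochastic $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tang and Monteleoni \cite{TM16} showed that, from any initialization, online and mini-batch $k$-means reach a stationary clustering with high probability and approach its cost at expected rate $O(\frac1t)$.
We give a self-contained proof of this theorem in about two pages.
It rests on one descent inequality, the supermartingale convergence theorem and the strong law of large numbers.
It needs no basins of attraction and no concentration bounds.
The argument also gives more: the clustering becomes constant with probability one, and the offset of the learning rate is arbitrary.
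A short supplement removes the assumption that stationary clusterings are free of ties.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Each round of Lloyd's algorithm \cite{lloyd} reads the whole dataset.
Its online \cite{BB} and mini-batch \cite{sculley} variants, together called stochastic $k$-means, read a few random points and move the nearest centroids a little toward them.
The cost then no longer decreases at every step, and two questions arise.
Does the clustering ever stop changing?
If it does, how fast does the cost converge?

The main theorem of Tang and Monteleoni \cite[Theorem 1]{TM16} answers both questions for learning rates of order $\frac1t$.
Their proof surrounds each stationary solution with a basin of attraction.
It analyzes the run separately before and after the first visit to a basin, and bounds the chance of escape through moment generating functions.

Our contribution is a simpler proof of that theorem.
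We follow a single number, the \emph{gap}: the cost that would be saved by moving every centroid to the mean of its current cluster.
The cost minus the gap takes only finitely many values, and we use this to show that the gap tends to zero.
A vanishing gap freezes the clustering.
Once the clustering is frozen, the algorithm is only estimating a few fixed means, and the rate follows from a linear recursion.

\paragraph{Notation}
The dataset $X$ consists of $n$ points of $\mathbb{R}^d$.
A clustering $A=(A_1,\dots,A_k)$ is a labeled partition of $X$ whose parts may be empty.\footnote{Repeated points are allowed. Copies of a point always receive the same label.}
We write $A\simeq A'$ if $A$ and $A'$ have the same non-empty clusters, regardless of labels.
The mean of a non-empty set $Y$ is $\mu(Y)$.
For centroids $C=(c_1,\dots,c_k)$, put
\[
\phi(C):=\sum_{x\in X}\min_r\|x-c_r\|^2,\quad
\phi(A):=\sum_r\sum_{x\in A_r}\|x-\mu(A_r)\|^2,\quad
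\Delta(C,A):=\sum_r|A_r|\,\|c_r-\mu(A_r)\|^2,
\]
where sums over $r$ omit empty clusters.
Superscripts on $A$, $C$, $c_r$, $\phi$ and the gap $g$ denote time.

\section{A framework for tracking $k$-means through its cost}
\label{sec:framework}
Expanding squares around the cluster means gives
$\sum_r\sum_{x\in A_r}\|x-c_r\|^2=\phi(A)+\Delta(C,A)$.
Hence, for every $C$ and $A$,
\begin{equation}\label{eq:min}
\phi(C)\le\phi(A)+\Delta(C,A),
\end{equation}
with equality when $A$ assigns every point to a nearest centroid of $C$.
We call the finitely many numbers $\phi(A)$ the \emph{levels}.

\begin{defn}[Stationary clusterings \cite{TM16}]
\label{defn:stationary}
A clustering $A$ is stationary if
\begin{equation}\label{eq:stat}
\|x-\mu(A_r)\|\le\|x-\mu(A_s)\|\qquad\text{whenever } x\in A_r,\ s\ne r,\ A_s\ne\emptyset .
\end{equation}
The set of stationary clusterings, taken up to $\simeq$, is denoted by $\{A^*\}_{[k]}$.
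\end{defn}
Degenerate clusterings, which have fewer than $k$ non-empty clusters, are included.
A centroid whose cluster is empty is called \emph{idle}.

\subsection{Stochastic $k$-means}
Algorithm \ref{alg:skm} is the procedure analyzed in \cite{TM16}.\footnote{We write $A^t$ for the clustering induced by $C^t$, which is $A^{t+1}$ in \cite{TM16}. The shift affects no conclusion.}
For definiteness, ties go to the smallest index. Theorem \ref{thm:general} covers other rules.

\begin{algorithm}[ht]
\caption{Stochastic $k$-means}
\label{alg:skm}
\begin{algorithmic}
\STATE {\bfseries Input:} dataset $X$, centroids $C^0$, mini-batch size $m\ge1$, constants $c'>0$ and $t_o\ge0$
\FOR{$t=1,2,\dots$}
\STATE Let $A^{t-1}$ assign each point to its nearest centroid in $C^{t-1}$, and let $\eta_t:=c'/(t_o+t)$
\STATE Draw $m$ points of $X$ uniformly and independently
\STATE If some draws lie in $A_r^{t-1}$, let $\hat c_r$ be their mean and set $c_r^{t}\leftarrow c_r^{t-1}+\eta_t(\hat c_r-c_r^{t-1})$
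\STATE Leave all other centroids unchanged
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $F_t$ be the history up to and including $(C^t,A^t)$, and let $\phi^t:=\phi(C^t)$.
The gap is
\[
g^t:=\Delta(C^t,A^t)=\phi^t-\phi(A^t).
\]
The smallest probability with which a mini-batch meets a non-empty cluster of $A$ is
\[
p(A):=\min_{r:\,A_r\ne\emptyset}\Big\{1-\Big(1-\frac{|A_r|}{n}\Big)^m\Big\}\ \ge\ \frac1n .
\]

The finitely many steps with $\eta_t>1$ have finitely many outcomes, and all later updates are convex combinations.
So $X$ and all centroids lie in a deterministic compact convex set, which can be taken to be the convex hull of $X\cup C^0$ if $\eta_1\le1$.
Let $R>0$ bound its diameter, and put $B:=nR^2$.
Then $\phi^t$, $g^t$ and all levels lie in $[0,B]$.
Step $t$ moves each centroid by at most $R\eta_t$, and changes each $\|x-c_r\|^2$ by at most $2R^2\eta_t$.
Therefore, for every clustering $A$,
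\begin{equation}\label{eq:steps}
|\phi^{t+1}-\phi^t|\le2B\eta_{t+1},\qquad
\Big|\sqrt{\Delta(C^{t+1},A)}-\sqrt{\Delta(C^t,A)}\Big|\le\sqrt B\,\eta_{t+1},
\end{equation}
the second bound being the triangle inequality.

\section{Main result}
We use one of the two assumptions of \cite{TM16}.

\paragraph{(A0)}
For every stationary clustering, the inequalities \eqref{eq:stat} are strict.

\begin{thm}\label{thm:km}
Assume (A0), and run Algorithm \ref{alg:skm} with any $C^0$, $m\ge1$, $c'>0$ and $t_o\ge0$.
\begin{enumerate}
\item[(i)] With probability one, there is $A^*\in\{A^*\}_{[k]}$ such that $A^t\simeq A^*$ for all large $t$.
\item[(ii)] For every $\delta\in(0,1)$ there is a deterministic $T$ for which the events
\[
G_o(A^*):=\{A^t\simeq A^*\text{ for all }t\ge T\},\qquad A^*\in\{A^*\}_{[k]},
\]
have the following properties. Their union has probability at least $1-\delta$.
If $\Pr(G_o(A^*))>0$ and $\beta:=2c'p(A^*)>1$, then for all $t\ge1$,
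\begin{equation}\label{eq:rate}
E\big[\,|\phi^t-\phi(A^*)|\ \big|\ G_o(A^*)\big]
\le\frac{B}{1-\delta}\left[\Big(\frac{t_o+T+1}{t_o+t+1}\Big)^{\beta}+\frac{(c')^2}{(\beta-1)(t_o+t)}\right]
=O\Big(\frac1t\Big).
\end{equation}
\end{enumerate}
\end{thm}

This contains Theorem 1 of \cite{TM16}.
That theorem asserts (i) with probability $1-\delta$.
It also asserts the existence of events $G_o(A^*)$, with union of probability at least $1-\delta$, such that $E[\phi^t-\phi(A^*)\mid G_o(A^*)]=O(\frac1t)$.
Besides (A0), it assumes a noise bound (A1), a lower bound on $t_o$ in terms of $\delta$, and
\[
c'>\frac{1}{2p^+_{\min}(m)\Big(1-\sqrt{1-\frac{r_{\min}\phi^{opt}}{2\phi^t}}\Big)}\qquad\text{for all }t\ge1 .
\]
Here $p^+_{\min}(m)$ is the least non-zero probability of updating a centroid, $r_{\min}$ is a stability radius, and $\phi^{opt}$ is the optimal cost.
The factor in large parentheses is at most one.
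So the condition gives $2c'p(A)>1$ for every clustering $A$ that the algorithm visits, which is all that \eqref{eq:rate} requires.

\paragraph{The parameters in the bound}
The bound \eqref{eq:rate} has the same two-term form as the bounds in \cite[Appendix B]{TM16}.
The time $T$ enters only the term that decays faster than $\frac1t$.
It depends on $\delta$ and on the inputs of the algorithm, and we do not estimate it. The bound in \cite{TM16} likewise contains a hitting time that is not estimated.

Since $p(A)\ge1-e^{-m/n}$, any $c'>\frac{1}{2(1-e^{-m/n})}$ gives $\beta>1$ for all clusterings at once.
The threshold $\beta>1$ cannot be lowered.
For $k=1$ there is one clustering $A$, and $\beta=2c'$.
The sequence $u_t:=E[g^t]$ then satisfies $u_t=(1-\eta_t)^2u_{t-1}+\eta_t^2\phi(A)/m$.
If $\beta\le1$, step $t$ increases $(t_o+t)u_t$ by at least $c'\eta_t\phi(A)/m$, so $tu_t\to\infty$ unless all points coincide.

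\medskip
Replacing one lemma in the proof gives a supplement to Theorem \ref{thm:km}.

\begin{thm}\label{thm:general}
Theorem \ref{thm:km} holds without (A0), and for any tie-breaking rule that fixes $A^t$ before the next mini-batch is drawn.
\end{thm}

\subsection{Related work and proof outline}
\label{sec:related}
The closest works are \cite{TM16} and its companion version \cite{TM16b}.
Both use the two-phase argument described in Section \ref{sec:intro}, with concentration techniques adapted from \cite{BDF}, and we know of no other proof of the theorem.
They also prove a separate result on seeding for clusterable data, which we do not revisit.
So, Mahajan and Dasgupta \cite{SMD} prove convergence, without a rate, for data drawn from a density.
Schwartzman \cite{schwartzman} bounds the number of iterations under early stopping with large mini-batches.

Several of our ingredients are known.
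Lemma \ref{lm:descent} is a form of the descent inequality of \cite{TM16,TM16b}, and we prove it again.
Deducing convergence of the cost from such an inequality goes back to MacQueen \cite{macqueen} and Robbins and Siegmund \cite{RS}.
The final recursion is of the type solved by Chung \cite{chung}.
Running it on the event that the iterates have so far stayed near their target is standard in stochastic approximation \cite{pelletier,MHKC}.

The step that replaces the two-phase argument is Lemma \ref{lm:gap}.
Its nearest relative is Schechtman's study of stochastic subgradient descent near ``sharply repulsive'' critical points, which are concave kinks of the objective \cite{schechtman}.
He shows that a run converging to such a point eventually stays at or above its value, and that such convergence has probability zero under a density-like assumption on the noise.
With bounded noise the latter can fail \cite{LH}.
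Our noise is discrete, and our arguments use the structure of $k$-means instead.

\paragraph{One step contracts the gap of the current clustering}
The following estimate drives both the convergence and the rate.

\begin{lm}\label{lm:descent}
For all $t\ge0$,
$\ E[\Delta(C^{t+1},A^t)\mid F_t]\le\big(1-2p(A^t)\eta_{t+1}\big)g^t+B\eta_{t+1}^2$.
\end{lm}

\paragraph{The gap tends to zero}
Lemma \ref{lm:descent} shows at once that $\phi^t$ converges to a level $v$ and that $\liminf g^t=0$.
It is tempting to finish by trapping the centroids near a point where the gap is zero.
This fails for degenerate clusterings, because (A0) says nothing about idle centroids.
For example, $X=\{-2,-1,3\}$ satisfies (A0) with $k=2$, and $C=(0,6)$ induces the one-cluster partition with gap zero.
Yet any move of the first centroid to the left hands the point $3$ to the second.

We compare $\phi^t$ instead with the best cost that a clustering of level $v$ would have at $C^t$.
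The saving is never negative, and at late times it is zero when the gap is small.
When the gap is large, the cost falls at a definite average speed, while the competing cost is almost flat near its minimum.
In units of the step size, the saving thus behaves like a random walk pushed away from zero, which cannot leave and return infinitely often.

\begin{lm}\label{lm:gap}
With probability one, $g^t\to0$.
\end{lm}

\paragraph{A vanishing gap freezes the clustering}
The last lemma is deterministic. It is the only place where (A0) and the tie-breaking rule are used.

\begin{lm}\label{lm:freeze}
Assume (A0). On any run with $g^t\to0$, the clustering $A^t$ is eventually constant and stationary.
\end{lm}

\paragraph{Proof idea of Theorem \ref{thm:km}}
Lemmas \ref{lm:gap} and \ref{lm:freeze} give (i).
Hence, with probability $1-\delta$, the clustering is frozen after some deterministic time $T$.
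While it stays frozen, Lemma \ref{lm:descent} is a linear recursion for the gap, and solving it gives (ii).
Appendix A contains the full proof, apart from a standard strong law recalled in Appendix C.

\paragraph{Proof idea of Theorem \ref{thm:general}}
A change of clustering leaves some point almost tied between two centroids.
A bounded number of suitable mini-batches then breaks up a cluster and makes the gap large.
By Lemma \ref{lm:gap}, this opportunity can arise only finitely often.
The details are in Appendix B.

\section{Appendix A: proofs leading to Theorem \ref{thm:km}}

\begin{proof}[Proof of Lemma \ref{lm:descent}]
Condition on $F_t$ and fix a non-empty cluster $A_r^t$, with mean $\mu$.
Write $c_r^{t+1}=c_r^t+\eta_{t+1}h$, so that $\|h\|\le R$.
The mini-batch meets the cluster with some probability $p_r\ge p(A^t)$.
Given which draws fall in the cluster, each of them is uniform on it. Hence $E[h]=p_r(\mu-c_r^t)$, and
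\[
E\|c_r^{t+1}-\mu\|^2\le(1-2p_r\eta_{t+1})\|c_r^t-\mu\|^2+R^2\eta_{t+1}^2 .
\]
Multiply by $|A_r^t|$ and sum over $r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:gap}]
\emph{Step 1: the cost converges to a level.}
By \eqref{eq:min} with $C=C^{t+1}$ and $A=A^t$, Lemma \ref{lm:descent}, and $p(A^t)\ge\frac1n$,
\begin{equation}\label{eq:drift}
E[\phi^{t+1}\mid F_t]\le\phi^t-\tfrac2n\eta_{t+1}g^t+B\eta_{t+1}^2 .
\end{equation}
So $\phi^t+\frac2n\sum_{i<t}\eta_{i+1}g^i+B\sum_{i>t}\eta_i^2$ is a non-negative supermartingale, and almost surely has a finite limit.
It follows that $\sum_i\eta_{i+1}g^i<\infty$ and that $\phi^t$ converges to some $v$.
Since $\sum_i\eta_i=\infty$, we have $\liminf g^t=0$.
Since $\phi^t-g^t$ is always a level, so is $v$.

Fix $\gamma>0$ such that distinct levels differ by more than $2\gamma$.
Call $t$ \emph{good} if $g^t\le\gamma$, and \emph{bad} otherwise.
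There are infinitely many good times.
At large good times $|\phi(A^t)-v|\le2\gamma$, so
\begin{equation}\label{eq:good}
\phi(A^t)=v\qquad\text{and}\qquad g^t=\phi^t-v .
\end{equation}
It therefore suffices to show that there are finitely many bad times.

\emph{Step 2: the cost falls at bad times.}
Let $W_t:=(\phi^t-\phi^{t+1})/\eta_{t+1}$.
By \eqref{eq:steps}, $|W_t|\le2B$.
By \eqref{eq:drift}, $E[W_t\mid F_t]\ge\frac{2\gamma}n-B\eta_{t+1}$ when $t$ is bad.
Apply the strong law of large numbers (Lemma \ref{lm:slln}) to $W_t-E[W_t\mid F_t]$ along the bad times.
Almost surely, if there are infinitely many of them, the running averages of $W_t$ over them have lower limit at least $\frac{2\gamma}{n}$, and so
\begin{equation}\label{eq:diverge}
\sum_{t\text{ bad}}\Big(W_t-\frac\gamma n\Big)=+\infty .
\end{equation}

\emph{Step 3: this is incompatible with infinitely many good times.}
Fix a run on which \eqref{eq:diverge} and the conclusions of Step 1 hold. The rest of the argument is deterministic.
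Put $\varepsilon:=\gamma/(2n\sqrt B)$ and
\[
q_t:=\min\Big\{\varepsilon^2,\ \min_{A:\,\phi(A)=v}\Delta(C^t,A)\Big\},
\qquad
Z_t:=\frac{v+q_t-\phi^t}{\eta_{t+1}} .
\]
We have $\sqrt{q_t}\le\varepsilon$, and \eqref{eq:steps} gives $|\sqrt{q_{t+1}}-\sqrt{q_t}|\le\sqrt B\eta_{t+1}$. Hence
\[
|q_{t+1}-q_t|\le2\varepsilon\sqrt B\,\eta_{t+1}=\tfrac\gamma n\,\eta_{t+1}.
\]
From now on let $t$ be so large that $\phi^t\le v+\varepsilon^2$ and that \eqref{eq:good} holds at good times.
Then $Z_t\ge0$ by \eqref{eq:min}.
If $t$ is good, \eqref{eq:good} gives $q_t\le g^t=\phi^t-v$, so $Z_t=0\le Z_{t+1}$.
If $t$ is bad, we use $Z_{t+1}\ge0$ and $\eta_{t+2}\le\eta_{t+1}$ to get
\[
Z_{t+1}\ \ge\ \frac{v+q_{t+1}-\phi^{t+1}}{\eta_{t+1}}\ \ge\ Z_t+W_t-\frac\gamma n .
\]
Summing these increments and using \eqref{eq:diverge} gives $Z_t\to\infty$.
But $Z_t=0$ at infinitely many good times, a contradiction.
\end{proof}

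\begin{proof}[Proof of Lemma \ref{lm:freeze}]
Let $(A,A')$ be a pair of labeled clusterings that equals $(A^t,A^{t+1})$ for infinitely many $t$.
From some time on only such pairs occur, so it suffices to show that $A$ is stationary and $A'=A$.

Along a subsequence of these times $C^t$ converges to some $C$, and so does $C^{t+1}$.
By continuity, both $A$ and $A'$ assign each point to a nearest centroid of $C$, and $\Delta(C,A)=\Delta(C,A')=0$.
Thus, in both clusterings, each non-empty cluster has its centroid in $C$ as its mean. Hence both are stationary.

Suppose $x\in A_r\cap A'_s$ with $s\ne r$. Then $\|x-c_r\|=\|x-c_s\|$.
Now (A0) for $A$ forces $A_s=\emptyset$, and (A0) for $A'$ forces $A'_r=\emptyset$.
So every point of $A_r$ changes its label, and by the same reasoning each one passes to a centroid that is idle in $A$.

Consider a step from $A^t=A$ to $A^{t+1}=A'$ with $\eta_{t+1}\le1$.
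Idle centroids do not move.
Centroid $r$ either stays in place, or moves toward the mean of the draws in $A_r$, which does not increase its total squared distance to them.
In both cases some $y\in A_r$ has $\|y-c_r^{t+1}\|\le\|y-c_r^t\|$.
This point preferred $r$ to every idle centroid before the step, by distance and then by index, so it still does afterwards.
This contradiction shows that $A'=A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:km}]
Part (i) follows from Lemmas \ref{lm:gap} and \ref{lm:freeze}.

For (ii), let $G(A^*)$ be the event that $A^t\simeq A^*$ for all large $t$.
By (i), the finitely many probabilities $\Pr(G(A^*))$ sum to one.
Also by (i), both $\Pr(G_o(A^*))$ and $\Pr(A^T\simeq A^*)$ tend to $\Pr(G(A^*))$ as $T\to\infty$.
So we can fix an integer $T\ge2c'$ such that $\Pr(\bigcup_{A^*}G_o(A^*))\ge1-\delta$ and
\begin{equation}\label{eq:T}
\Pr(G_o(A^*))\ge(1-\delta)\Pr(A^T\simeq A^*)\qquad\text{whenever }\Pr(G(A^*))>0 .
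\end{equation}

Fix $A^*$ with $\Pr(G_o(A^*))>0$ and $\beta>1$.
For $t<T$, the bound \eqref{eq:rate} holds because its left side is at most $B$.
For $t\ge T$, put
\[
H_t:=\{A^i\simeq A^*\text{ for }T\le i\le t\}\in F_t,
\qquad
u_t:=E[g^t\mathbf 1_{H_t}\mid H_T].
\]
On $H_{t+1}$ we have $g^{t+1}=\phi^{t+1}-\phi(A^t)\le\Delta(C^{t+1},A^t)$ by \eqref{eq:min}.
As $\Delta\ge0$, this gives $g^{t+1}\mathbf 1_{H_{t+1}}\le\Delta(C^{t+1},A^t)\mathbf 1_{H_t}$.
With $\tau:=t_o+t+1\ge\beta$, Lemma \ref{lm:descent} now yields
\[
u_{t+1}\le\Big(1-\frac\beta\tau\Big)u_t+\frac{(c')^2B}{\tau^2}
\le\Big(1-\frac\beta\tau\Big)u_t+\frac{(c')^2B}{\tau(\tau-1)} .
\]
In terms of $w_t:=u_t-\frac{(c')^2B}{(\beta-1)(t_o+t)}$, this reads $w_{t+1}\le(1-\frac\beta\tau)w_t$.
Since $w_T\le B$,
\[
w_t\le B\prod_{i=T+1}^t\Big(1-\frac{\beta}{t_o+i}\Big)
\le B\exp\Big(-\sum_{i=T+1}^t\frac{\beta}{t_o+i}\Big)
\le B\Big(\frac{t_o+T+1}{t_o+t+1}\Big)^\beta .
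\]
Finally, $G_o(A^*)\subset H_t$, and $|\phi^t-\phi(A^*)|=g^t$ on $H_t$.
So the left side of \eqref{eq:rate} is at most $u_t\Pr(H_T)/\Pr(G_o(A^*))$, which is at most $u_t/(1-\delta)$ by \eqref{eq:T}.
\end{proof}

\section{Appendix B: proofs leading to Theorem \ref{thm:general}}
In this section (A0) is not assumed, and ties are broken by any rule allowed in Theorem \ref{thm:general}.
Lemmas \ref{lm:descent} and \ref{lm:gap} remain valid, and so does the deduction of (ii) from (i).

\begin{lm}\label{lm:ties}
Fix a label $r$, a set $Y\subset X$, and a point $x\in Y$ with $x\ne\mu(Y)$.
Let $N_t$ be the event that $A_r^t=Y$ and $\|x-c_s^t\|^2-\|x-c_r^t\|^2\le4R^2\eta_t$ for some $s\ne r$.
Almost surely, $N_t$ occurs for only finitely many $t$.
\end{lm}
\begin{proof}
Write $\mu:=\mu(Y)$.
The numbers $\langle x-\mu,z-\mu\rangle$, $z\in Y$, sum to zero, and the one with $z=x$ is positive.
So we can fix $z\in Y$ such that $\ell(y):=\langle y-\mu,z-\mu\rangle$ has $\ell(x)<0$.
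Fix an integer $L$ with $L|\ell(x)|>2R^2$.

Given $F_t$, the next $L$ mini-batches draw only $z$ with a fixed positive probability.
Apply Lemma \ref{lm:slln} to the centered indicator of this event, along the times at which $N_t$ occurs, separately in each residue class modulo $L$.
Almost surely, if $N_t$ occurs infinitely often, then infinitely many of its occurrences are followed by $L$ such mini-batches.
Let $t\to\infty$ along these occurrences, on a run with $g^t\to0$.

Then $c_r^t\to\mu\ne z$.
During the $L$ steps, centroid $r$ moves straight toward $z$ and so keeps it, while no other centroid moves.
Hence $c_r^{t+L}-c_r^t=L\eta_t(z-\mu+o(1))$, and for every $y\in X$,
\[
\|y-c_r^{t+L}\|^2-\|y-c_r^t\|^2=-2L\eta_t\big(\ell(y)+o(1)\big).
\]
Compare $Y':=A_r^{t+L}$ with $Y$ for large $t$.
It has kept every point with $\ell>0$, including $z$, and has gained no point with $\ell<0$.
By the choice of $L$, it has lost $x$.
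Since $\sum_{y\in Y}\ell(y)=0$, we obtain
\[
|Y'|\,\langle\mu(Y')-\mu,\,z-\mu\rangle=\sum_{y\in Y'}\ell(y)\ge|\ell(x)|>0 .
\]
But $g^{t+L}\to0$ and $c_r^{t+L}\to\mu$ imply $\mu(Y')\to\mu$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We only need to prove (i).
Suppose $y\in A_s^{t-1}\cap A_r^t$ with $s\ne r$, and suppose $A_r^t$ contains two distinct points.
The function $f(w):=\|w-c_s^t\|^2-\|w-c_r^t\|^2$ is affine.
We have $f(y)\le4R^2\eta_t$, because $y$ was assigned to $s$ one step earlier.
So $f(x)\le4R^2\eta_t$ at some extreme point $x$ of the convex hull of $A_r^t$, and such a point differs from $\mu(A_r^t)$.
Thus $N_t$ occurs for one of the finitely many triples $(r,Y,x)$.

By Lemma \ref{lm:ties}, almost surely this happens for only finitely many $t$.
Afterwards, each non-empty cluster of $A^t$ either has gained no point or consists of copies of one point.
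So $A^t$ refines $A^{t-1}$, and the partition is eventually constant because $X$ is finite.

Take a labeling $A$ of this partition that occurs infinitely often.
Along those times, Lemma \ref{lm:gap} gives $c_r^t\to\mu(A_r)$ for every non-empty $A_r$.
The nearest-centroid inequalities pass to the limit and give \eqref{eq:stat}.
\end{proof}

\section{Appendix C: a technical lemma}
We used the following standard form of the strong law of large numbers.

\begin{lm}\label{lm:slln}
Let $(F_t)$ be a filtration, and let $\xi_t$ be uniformly bounded and $F_{t+1}$-measurable with $E[\xi_t\mid F_t]=0$.
Let $I$ be a random set of times with $\{t\in I\}\in F_t$.
Almost surely, if $I$ is infinite, the average of $\xi_t$ over the first $j$ elements of $I$ tends to zero as $j\to\infty$.
\end{lm}
\begin{proof}
The partial sums of $\sum_{t\in I}\xi_t/|I\cap[0,t]|$ form a martingale.
It is bounded in $L^2$ because $\sum_jj^{-2}<\infty$, so it converges almost surely.
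Now apply Kronecker's lemma: if $\sum_j a_j/j$ converges, then $(a_1+\dots+a_j)/j\to0$.
\end{proof}

\end{document}
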